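# Mistake bounds for Bayesian evidence accumulation on social networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational agents who gather private evidence until their belief reaches a threshold can decide sooner by watching each other's irreversible choices. When measurements are weak, however, about half of a large clique copies the first decision, right or wrong. We ask how much can be gained by changing only the network. We consider $N$ identical Bayesian agents with fixed symmetric thresholds and sufficiently weak binary measurements, and prove that every directed network makes $\Omega(\log N)$ mistakes in expectation. Call a network *fast* if, on average, half of its agents have decided by the time $N$ isolated agents would have made $\sqrt{\log N}$ decisions. A fast network in which no agent is watched by more than $\Delta$ others makes $\Omega(\log^2N/\log(\Delta+2))$ mistakes. We construct a fast directed network with $\Delta\le\log^3N$ that makes $O(\log^2N/\log\log N)$ mistakes. This is therefore the optimal order among fast networks with polylogarithmic $\Delta$. The construction uses the evidence carried by a non-decision to make a small group reluctant to follow the first decision, so that the few who do follow reveal more.

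## 1. Introduction

An observer choosing between two alternatives can collect noisy evidence until one of them is sufficiently likely [4, 5]. In a group, the observer also sees who else has chosen, and when. Karamched, Stolarczyk, Kilpatrick and Josić [1] introduced a Bayesian model of this situation. They showed that the absence of a decision can be evidence, and that agents must marginalize over decisions they cannot see. They also found that in a clique the first decision sets off waves of choices that can correct an initial error.

When measurements are weak, this correction comes too late for much of the clique. The first decision is made while the other agents know almost nothing, and about half of them follow it at once [2]. The expected number of wrong decisions, $W$, is thus proportional to the number of agents, $N$. Recent work finds that accuracy even peaks at a finite clique size [3]. The remedy proposed in [2] is to give the agents different thresholds.

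Here we keep the agents identical and ask how small $W$ can be made by choosing who observes whom. Throughout, the thresholds are fixed and symmetric, $N$ is large, and the measurements are binary and sufficiently weak compared with $N$. This is the regime described by the drift-diffusion equations of [2, 3].

We first show that $W\ge c\log N$ in every network. A stronger bound holds for *fast* networks, in which on average half of the agents have decided by the time $N$ isolated agents would have made $\sqrt{\log N}$ decisions. If no agent in a fast network is observed by more than $\Delta$ others, then
$$W\ge c\,\frac{\log^2N}{\log(\Delta+2)}.$$
The two logarithms in the numerator have different sources. A verdict that can safely be passed to $N$ agents needs information of order $\log N$. But the first of $N$ agents decides so early that each of the others holds information of order only $1/\log N$.

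We then construct a fast directed network with $\Delta\le\log^3N$ and $W\le C\log^2N/\log\log N$, which matches this bound. All but $\log^3N$ of its agents observe a single neighbor, and with high probability each of them decides correctly at the time of the first decision. The factor $\log\log N$ is gained by combining two effects described in [1], non-decision evidence and marginalization. If the condition on speed or on $\Delta$ is dropped, our results place the optimum between the orders $\log N$ and $\log^2N/\log\log N$, but do not determine it.

## 2. Definitions and setup

**Evidence accumulation for a single agent.** The true state $H$ is $H^+$ or $H^-$ with equal probability. We write $P_\pm$ for probability given $H^\pm$. The log likelihood ratio (LLR) of an event $A$ is $\log[P_+(A)/P_-(A)]$.

Fix a threshold $\theta>0$ and a positive integer $\gamma$, and let $\delta=\theta/\gamma$. At each time $t=1,2,\dots$ agent $i$ makes a measurement $\xi^{(i)}_t\in\{-1,1\}$ whose sign agrees with $H$ with probability $e^\delta/(1+e^\delta)$. All measurements are independent given $H$. The agent's private evidence is
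$$X^{(i)}_t=\delta\sum_{s\le t}\xi^{(i)}_s,\qquad\text{and we set}\qquad M^{(i)}_t=\max_{s\le t}|X^{(i)}_s|.$$
This is the biased random walk of [1, Section 4], with step $\delta$ and no uninformative measurements. We omit the superscript when the agent is clear.

**Multiple agents.** The $N$ agents are the vertices of a directed graph, which is common knowledge. An edge $j\to i$ means that $i$ observes $j$. As in [1], each measurement is followed by an exchange of social information, in rounds $n=0,1,2,\dots$ whose numbers the agents know.

In round $0$ an agent takes in its new measurement. In round $n\ge1$ it sees the decision states that its neighbors had at the end of round $n-1$. Its *belief* $y$ is the LLR of everything it has seen. An undecided agent irreversibly chooses $H^+$ as soon as $y\ge\theta$, and $H^-$ as soon as $y\le-\theta$. At time $t$ there are finitely many measurement profiles, and each agent decides at most once. Hence there is a round after which nothing can change, and the next measurement follows.

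The *view* of an agent is the record of its neighbors' decision states so far. A view is *blank* if it contains no decision. A decision made with a blank view is *unprompted*.

**Accuracy and speed.** Every agent eventually decides, since its own measurements reveal $H$ in the limit. Let $\varepsilon_i$ be the probability that agent $i$ is wrong, and let $W=\sum_i\varepsilon_i$. Let $\Delta$ be the largest number of agents who observe any one agent.

Let $\rho(t)$ be the expected fraction of agents who have decided by the end of time $t$. Let $\Lambda(t)=N\,P(M_t\ge\theta)$ be the expected number of decisions among $N$ isolated agents.

**Definition 2.1.** A network is *fast* if $\rho(t)\ge1/2$ at some time $t$ with $\Lambda(t)\le\sqrt{\log N}$.

Let $T$ be the first time at which one of the $N$ walks reaches $\pm\theta$. We will see that $T$ is the time of the first decision in every network. Thus $\rho(t)\le\Lambda(t)$ always holds, and a fast network is nearly as quick as any network can be.

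**Weak measurements.** If $\gamma$ is fixed, each agent decides wrongly at time $\gamma$ with probability at least $(1+e^\delta)^{-\gamma}$, before any decision is visible. Then $W$ is proportional to $N$ in every network. We therefore adopt the following convention.

*All results assume that $\theta$ is fixed, $N\ge N_0(\theta)$ and $\gamma\ge\gamma_0(N,\theta)$. The positive constants $c$, $C$, and those implicit in $O(\cdot)$, depend only on $\theta$.*

Write $\ell=\log N$ and $\sigma_t=\delta\sqrt t$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Set
$$t_-=\Big\lceil\frac{\theta^2}{50\,\ell\,\delta^2}\Big\rceil,\qquad t_+=\Big\lfloor\frac{10\,\theta^2}{\ell\,\delta^2}\Big\rfloor ,$$
so that $\sigma_t^2$ is of order $1/\ell$ for $t_-\le t\le t_+$. The following standard estimates are proved in Appendix A.

**Proposition 2.2.** *Under either hypothesis:*

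*(a) $P(M_{t_+}\ge\theta)\le N^{-1/25}$, $\;P(M_{t_+}\ge3\theta)\ge N^{-1/2}$, and $P(M_{t_+}>7\theta)\le N^{-2}$.*

*(b) With probability at least $1-N^{-20}$, we have $t_-\le T\le t_+$ and exactly one walk reaches $\pm\theta$ at time $T$.*

*(c) Uniformly in $t\in[t_-,t_+]$ and $u\in\mathbb R$,*
$$P_\pm(X_t\ge-u\sigma_t\mid M_t<\theta)=\Phi(u\pm\sigma_t/2)+O(N^{-1/25}).$$

*(d) There is a time $t$ with $\Lambda(t)\le\sqrt\ell$ and $P(T>t)\le e^{1-\sqrt\ell}$.*

## 3. Social information

In a recurrent network, what an agent sees can depend on its own behavior. Until it decides, though, that behavior is always the same. We therefore consider the network with agent $i$ *muted*: agent $i$ never decides, and the others follow their usual rules. (An agent shown a view that is impossible in the true network stays undecided.) Let $S^{(i)}_{t,n}$ be the LLR of the view of agent $i$ in this muted network. The next proposition extends the splitting of beliefs into private and social evidence in [1].

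**Proposition 3.1.** *(a) Given $H$, the muted view of agent $i$ is independent of its measurements. Up to and including the round in which $i$ decides, its true view equals its muted view, and its belief is $X_t+S_{t,n}$.*

*(b) $S_{t,n}=0$ while the view is blank.*

*(c) Let $V$ be a first non-blank view, received at time $t$. The value of $S$ at $V$ is the LLR of the event that, in the true network, agent $i$ receives $V$ while undecided. On this event $|X_t|<\theta$.*

*Proof.* The muted network does not use the measurements of $i$, and it agrees with the true network until the decision of $i$ becomes visible. So if measurements $x$ and a view $V$ leave $i$ undecided before the current round, then $P_\pm(x,V)=P_\pm(x)P^{\rm muted}_\pm(V)$. This proves (a).

By induction over the rounds, reversing the sign of every measurement reverses every belief and decision. This operation exchanges $P_+$ and $P_-$ and fixes a blank view, which proves (b).

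The event in (c) is the intersection of $\{\text{muted view}=V\}$ with the conditionally independent event $\{M_t<\theta\}$. The latter has the same probability under both hypotheses. ∎

Events that are invariant under the sign reversal have the same probability under $P_+$, $P_-$ and $P$. We use this without further comment.

By (b), an unprompted decision is made in round $0$, with belief exactly $\pm\theta$. In particular, the first decision occurs at time $T$. Condition on $H$, on $T=t$, and on the identity and choice of a unique first decider. The other walks are then independent, each conditioned on $M_t<\theta$.

Given the information of an agent with belief $y$, each hypothesis has probability at least $1/(1+e^{|y|})$. Hence, for any $R$,
$$P(i\text{ decides with }|y|\le R)\le(1+e^R)\,\varepsilon_i. \tag{3.1}$$
The same fact lets us bound the error of an agent without computing its belief. This is a version of the improvement principle of sequential social learning [6].

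**Proposition 3.2.** *Suppose agent $i$ uses its information to select at most one round, at whose start it is undecided. Let $A$ be the event that a round is selected, and let $\hat H$ be any guess based on the agent's information in that round. Then*
$$P(A,\ i\text{ decides wrongly in that round})+\frac{P(A,\ i\text{ stays undecided in that round})}{1+e^\theta}\le P(A,\ \hat H\ne H).$$

*Proof.* Condition on the agent's information. The guess is wrong with probability at least $1/(1+e^{|y|})$. If $|y|\ge\theta$, this is the probability that the agent's decision is wrong. If $|y|<\theta$, it exceeds $1/(1+e^\theta)$. ∎

**Example: the clique.** After a unique first decision, every other agent in a clique has $S=\pm\theta$. By Proposition 2.2(c), each follows with probability $1/2+o(1)$. Therefore $W\ge(1-o(1))N/(2+2e^\theta)$, as found in [2].

## 4. Lower bounds on general networks

**Theorem 4.1.** *There is $c>0$ such that every network satisfies $W\ge c\log N$. If moreover $\rho(t)\ge1/2$ at some time $t$ with $\Lambda(t)\le c\log N$, and in particular if the network is fast, then*
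$$W\ge c\,\frac{\log^2N}{\log(\Delta+2)}.$$

We prove this by charging the information in the agents' decisions to their mistakes. Fix $t\le t_+$.

### 4.1. What one agent reveals

An *input* $I$ is a possible muted view through the end of time $t$. It determines the path of $S$. Let $\tau_1$ be the first round in which the view is not blank, and let $\tau_2\ge\tau_1$ be the first round with $|S|\ge8\theta$. Here rounds are ordered across times, and either value may be infinite.

Run a private walk against the fixed input $I$. The *outcome* is the first round in which $|X+S|\ge\theta$, together with the sign of $X+S$. It is "undecided" if there is no such round. We sort the outcomes into three kinds.

- The event $B_0$ consists of the decisions made before $\tau_1$.
- The *default* outcome is to decide at $\tau_2$ with the sign of $S$, or to stay undecided if $\tau_2=\infty$.
- The event $B$ consists of all other outcomes.

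Set $b_0(I)=P_+(B_0)$ and $b(I)=P_+(B)$. Let $D(I)$ be the Kullback–Leibler divergence of the law of the outcome under $P_+$ from its law under $P_-$.

**Proposition 4.2.** *For every input,*
$$D(I)\le C\Big(b_0+\frac{b\log(e/b)}{\ell}+\frac1N\Big).$$

*Proof.* The likelihood ratio of the whole walk is $e^{X_t}$, so $D(I)\le E_+X_t\le\sigma_t^2/2\le C/\ell$. This suffices if $b>1/4$. Assume $b\le1/4$, and set
$$Q=E_-\big[(e^{X_t}-1)^2;B\big]=E_+\big[4\sinh^2(X_t/2);B\big].$$
Hoeffding's inequality gives $P_+(X_t^2>s)\le Ce^{-c\ell s}$. Therefore
$$E_+[X_t^2;B]\le\int_0^\infty\min(b,Ce^{-c\ell s})\,ds\le\frac{Cb\log(e/b)}{\ell}.$$
On $\{|X_t|\le7\theta\}$ we have $4\sinh^2(X_t/2)\le CX_t^2$. By Cauchy–Schwarz and Proposition 2.2(a), the complement contributes at most $(E_+e^{2|X_t|})^{1/2}N^{-1}\le C/N$. Thus
$$Q\le C\big(b\log(e/b)/\ell+1/N\big).$$

Let $\psi(x)=x\log x-x+1$, which is convex and at most $(x-1)^2$. Summing over outcomes $\omega$,
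$$D(I)=\sum_\omega P_-(\omega)\,\psi\big(P_+(\omega)/P_-(\omega)\big).$$
Outcomes in $B_0$ have likelihood ratio $e^{\pm\theta}$, and $P_-(B_0)=P_+(B_0)$ by symmetry. They contribute at most $Cb_0$. By Jensen's inequality, outcomes in $B$ contribute at most $E_-[\psi(e^{X_t});B]\le Q$.

For the default outcome $\omega_*$,
$$|P_+(\omega_*)-P_-(\omega_*)|=|P_+(B)-P_-(B)|=\big|E_-[e^{X_t}-1;B]\big|\le\sqrt Q .$$
Since $P_+(\omega_*)\ge3/4-N^{-1/25}$ and $Q=O(1/\ell)$, we have $P_-(\omega_*)\ge1/2$. So this outcome contributes at most $2Q$. ∎

### 4.2. What the network reveals

Let $h$ be the record of all decision states through the end of time $t$. Let $D_t$ be the divergence of its law under $P_+$ from its law under $P_-$. Let $J_t$ be the expected number of unprompted decisions in $h$. By (3.1),
$$J_t\le\min\{\Lambda(t),\,(1+e^\theta)W\}. \tag{4.1}$$

**Proposition 4.3.** *In every network, for $t\le t_+$,*
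$$D_t\le C\Big(1+J_t+\frac{W\log(\Delta+2)}{\ell}\Big).$$

*Proof.* A measurement profile produces $h$ exactly when, for every $i$, the measurements of $i$ produce its decision states in $h$ against its view in $h$. This follows by induction over the rounds, and is the rectangle property of communication protocols [7]. Hence $P_\pm(h)$ is a product over the agents.

Let $I_i$ be the muted view of agent $i$. By Proposition 3.1(a), the $i$th factor is the probability of the observed outcome of $i$ against the fixed input $I_i$. Since $I_i$ is independent of $X^{(i)}$ given $H$,
$$D_t=\sum_iE_+D(I_i).$$
We have $\sum_iE_+b_0(I_i)=J_t$. We need two bounds on $b$.

First, suppose $M_t\le7\theta$. An agent that is undecided at $\tau_2$ then takes the default outcome. So an outcome in $B$ is a decision made before $\tau_2$, with $|y|\le15\theta$. By (3.1) and Proposition 2.2(a),
$$\sum_iE_+b(I_i)\le CW+1/N. \tag{4.2}$$

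Second, $b(I_i)=0$ when $\tau_1=\tau_2$, because an agent that is undecided at $\tau_1$ has $|X|<\theta$. If $\tau_1<\tau_2$, then with conditional probability at least $1/2$ we have $M_t<\theta$. In that case agent $i$ sees a neighbor's decision in the true network while its own belief satisfies $|y|\le9\theta$. Given the information of $i$, that decision is wrong with probability at least $1/(1+e^{9\theta})$. Therefore
$$\sum_iP_+\big(b(I_i)>0\big)\le C\sum_i\sum_{j\to i}\varepsilon_j\le C\Delta W. \tag{4.3}$$

The concave function $b\log(e/b)$ lies below its tangent at $1/(\Delta+2)$, so
$$b\log(e/b)\le b\log(\Delta+2)+\frac{\mathbf 1_{b>0}}{\Delta+2}.$$
Insert this into Proposition 4.2, sum over $i$, and use (4.2) and (4.3). ∎

*Proof of Theorem 4.1.* We may assume $W\le N^{1/4}$.

Suppose $\rho(t)\ge1/2$. Then at least $N/3$ agents have each decided by time $t$ with probability at least $1/4$. One of them has $\varepsilon_i\le3N^{-3/4}$. The event $A$ that this agent has chosen $H^+$ by time $t$ has $P_+(A)\ge1/5$ and $P_-(A)\le3N^{-3/4}$. By the data processing inequality,
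$$D_t\ge P_+(A)\log\frac1{P_-(A)}-\log2\ge\frac{\ell}{10}. \tag{4.4}$$

For the first claim we show that $\rho(t_+)\ge1/2$. Let $A_i$ be the event that $|S^{(i)}|<2\theta$ through the end of time $t_+$. If agent $i$ is still undecided then, either $A_i$ holds or $M_{t_+}\ge\theta$.

Given $A_i$, the walk of agent $i$ reaches $\pm3\theta$ by time $t_+$ with probability at least $N^{-1/2}$. When it does, the agent decides no later than that moment, with $|y|\le5\theta$. By (3.1), $P(A_i)\le CN^{1/2}\varepsilon_i$. Averaging over $i$ gives
$$1-\rho(t_+)\le CN^{-1/2}W+N^{-1/25}<1/2 .$$
Now (4.4), Proposition 4.3, (4.1) and $\log(\Delta+2)\le2\ell$ give $\ell/10\le C(1+W)$.

For the second claim, note that $t\le t_+$, since $\Lambda(t_+)\ge\sqrt N$. The same inequalities give
$$\frac{\ell}{10}\le C\Big(1+\Lambda(t)+\frac{W\log(\Delta+2)}{\ell}\Big).$$
The claim follows when $c$ is small enough. ∎

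## 5. A network that attains the bound

**Theorem 5.1.** *There is a directed network, depending only on $N$ and $\theta$, with*
$$\Delta\le\log^3N\qquad\text{and}\qquad W\le C\,\frac{\log^2N}{\log\log N}.$$
*Apart from at most $\log^3N$ agents, each agent chooses correctly at time $T$ with probability at least $1-C(\log N)^{3/2}/N$. In particular, the network is fast.*

Together with Theorem 4.1, this gives the following.

**Corollary 5.2.** *Fix $a\ge3$. The minimum of $W$ over fast networks with $\Delta\le\log^aN$ is $\Theta(\log^2N/\log\log N)$, with constants depending on $\theta$ and $a$.*

The idea is as follows. An agent with social evidence $\theta-u\sigma_t$ chooses $H^+$ with probability about $\Phi(-u)$. For large $u$, its response carries information of order $\sigma_t^2u^2\Phi(-u)$. The information per decision, and hence per mistake, thus grows like $u^2$.

We want $u^2$ of order $\log\ell$, but seeing the first decision gives $u=0$. So we let an agent hear of that decision from one source while a second source stays silent. The agent cannot tell whether the second source missed the news, or heard it and had reason to doubt it. Marginalizing over these two possibilities lowers its belief by the required amount.

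### 5.1. The network

Let $G=\lceil2000\,\ell\rceil$, $m=\lceil\ell^{1/5}\rceil$ and $L=\lceil\ell^{3/2}\rceil$. The integers $r$ and $K$ are defined below. The network has five parts.

1. There are $G$ *units*. Each has the following members.
   - A *first messenger* observes the whole crowd (part 4), and a *second messenger* observes the first.
   - There are $m$ *testers*. Those of unit $g$ observe class $g \bmod r$ of the crowd. A *reporter* observes the testers of its unit.
   - There are $K$ *jurors*. Each observes the second messenger and the reporter of its unit, and all other jurors in the network.
2. A *panel* of $L$ agents observes all jurors.
3. A single *herald* observes the panel.
4. The *crowd* consists of all agents not in another part. It forms a binary tree of depth at most $2\ell$ below the herald, and each member observes only its parent. The crowd is split into $r$ classes whose sizes differ by at most one.
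5. There are $G$ *alarm chains* $(a_1,a_2,a_3)$. Agent $a_1$ observes everyone, $a_2$ observes $a_1$ and $a_3$, and $a_3$ observes $a_2$. We call $a_3$ a *bell*. Every member of a unit or of the panel also observes all bells.

Let $\kappa_1=\varphi(0)/\Phi(0)$ and $\kappa_2=\varphi(\kappa_1)/\Phi(\kappa_1)$. The response of a reporter will be described by
$$f(x)=\sum_{j=1}^m\binom mj\Phi(x/2)^j\,\Phi(-x/2)^{m-j}\,\Phi\big(\kappa_1(2j-m)+x/2\big).$$
Differentiating termwise gives $|f''(x)|\le Cm^2$ for $|x|\le1$. If $Z$ is a sum of $m$ independent fair signs, it also gives
$$f'(0)=\tfrac{\kappa_1}{2}E[Z\,\Phi(\kappa_1Z)]+O(1)=\tfrac{\kappa_1}{4}E|Z|+O(1),$$
which is of order $\sqrt m$. Define
$$r=\Big\lceil\frac{10f'(0)}{\sqrt{\log\ell}}\Big\rceil,\qquad q=\frac1r,\qquad U=\frac{2qf'(0)}{1-qf(0)}-\kappa_1-\kappa_2,$$
$$p=\Phi(-U),\qquad K=\Big\lceil\frac{16000\,\ell}{\theta^2\,p\,U^2}\Big\rceil .$$
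Then
$$U\sim\tfrac15\sqrt{\log\ell},\qquad p=\ell^{-1/50+o(1)},\qquad q=\ell^{-1/10+o(1)}=o(p). \tag{5.1}$$

There are $GK=\ell^{2+1/50+o(1)}$ jurors, and $O(\ell^{3/2})$ other agents outside the crowd. No agent is observed by more than two members of the crowd, so $\Delta\le\ell^3$.

### 5.2. Recognizing the first decision

An agent who sees a decision must allow for earlier decisions that it could not see. The bells make this possibility negligible.

**Proposition 5.3.** *With probability at least $1-2N^{-20}$, the first decider is unique, $t_-\le T\le t_+$, and some bell decides at time $T$.*

*Proof.* Condition on $H$, on $T=t\in[t_-,t_+]$, and on a unique first decider, who chooses $H^+$, say. Consider a chain that does not contain this agent. In round 1 agent $a_1$ has $S=\theta$, so it chooses $H^+$ if its private evidence is nonnegative.

Agent $a_2$ then has its first non-blank view in round 2. The event in Proposition 3.1(c) is that $a_1$ chooses $H^+$ in round 1 of time $t$ while seeing $a_2$ and $a_3$ undecided. (Those two then have blank views in round 1, so they cannot decide in it.) This event is determined by the information of $a_1$, whose belief on it is at least $\theta$. Its LLR is therefore at least $\theta$. So $a_2$ chooses $H^+$ if its private evidence is nonnegative. The same argument applies to $a_3$, because $a_2$ observes $a_3$.

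By Proposition 2.2(c), all three agents have nonnegative private evidence with probability at least $1/27$, independently across chains. Since $(26/27)^{G-1}\le N^{-20}$, the claim follows from Proposition 2.2(b). ∎

Suppose an undecided agent receives its first non-blank view at time $t$. We call this occurrence *stale* if $T<t$ or the first decider is not unique. Let $s_t$ be the expected number of stale occurrences at time $t$ in the units and the panel. These agents observe the bells, so Proposition 5.3 gives $\sum_ts_t\le2N^{-19}$.

Let $w_t$ be the probability that $T=t$ and the first decider is unique. Call $t$ *good* if $t_-\le t\le t_+$, $w_t>0$ and $s_t\le N^{-10}w_t$. The times in $[t_-,t_+]$ that are not good have total weight $\sum w_t\le2N^{-9}$. Hence
$$P(T\text{ is good and the first decider is unique})\ge1-N^{-8}. \tag{5.2}$$

### 5.3. Non-decision evidence

Suppose a unique first decision is made in the crowd. News travels along one edge per round. So first messengers and testers can decide no earlier than round 1, second messengers and reporters no earlier than round 2, jurors and bells no earlier than round 3, and the panel no earlier than round 4.

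Call a unit *testing* if its testers observe the first decider. At most $qG+1$ units are testing. Call any other unit *active* if its second messenger decides in round 2. In a unit that is neither testing nor active, the jurors' views are still blank in round 3.

**Proposition 5.4.** *Let $t$ be good and $\sigma=\sigma_t$. Condition on $H$ and on a given agent being the unique first decider, choosing $H^+$ at time $t$.*

*(a) If this agent is a juror, each panel member has $S=\theta+O(N^{-9})$ in round 1.*

*(b) If this agent is in the crowd, each unit that is not testing is active with probability at least $1/9$. In round 3 the jurors of an active unit have*
$$S=\theta-\sigma\big(U+O(\ell^{-1/10})\big).$$

*Proof.* Every view considered below is a first non-blank view, so Proposition 3.1(c) applies. Put $\eta=N^{-1/30}$. For each agent $v$,
$$P_\pm(v\text{ is the unique first decider and chooses }H^+\text{ at time }t)=\frac{w_t}{N}\cdot\frac{e^{\pm\theta/2}}{2\cosh(\theta/2)}. \tag{5.3}$$

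*Round 1.* Suppose a first messenger, tester or panel member sees that $v$ chose $H^+$ in round 0, and sees no other decision. This happens on the event in (5.3), and otherwise only as a stale occurrence. Since $t$ is good, $S=\theta+O(N^{-9})$, which proves (a). By Proposition 2.2(c), the agent chooses $H^+$ with probability $\Phi(\pm\sigma/2)+O(\eta)$ under $H^\pm$. It cannot choose $H^-$, because $S>0$ and $|X_t|<\theta$.

We next compute the LLR of three further views. Stale occurrences and first deciders outside the crowd contribute probability $O(\ell^3w_t/N)$ to each. A unique first decider in the crowd contributes at least $c\,q\,3^{-m}w_t=N^{-o(1)}w_t$ under either hypothesis. We may therefore count only first deciders in the crowd, at a cost of $O(\eta)$ in the LLR. Each responding agent will have social evidence of the same sign as the first decision, so it can only follow that decision or stay undecided.

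*Round 2, second messenger.* If the first messenger chose $H^+$ in round 1, the second has
$$S=\theta+\log\frac{\Phi(\sigma/2)}{\Phi(-\sigma/2)}+O(\eta)=\theta+\sigma\kappa_1',\qquad\kappa_1'=\kappa_1+O(\sigma^2).$$
It follows with probability $\Phi(\kappa_1'\pm\sigma/2)+O(\eta)$. Thus both messengers follow with probability at least $1/9$. The log ratio of the probabilities of this event under $H^+$ and $H^-$ is $\sigma(\kappa_1+\kappa_2)+O(\sigma^3)$.

*Round 2, reporter.* If exactly $j\ge1$ testers chose $H^+$ in round 1, the reporter has
$$S=\theta+\sigma\kappa_1(2j-m)+O(m\sigma^3),$$
which is positive because $m\sigma\to0$. It follows with probability $\Phi(\kappa_1(2j-m)\pm\sigma/2)+O(m\sigma^2)$. Averaging over $j$, the reporter of a testing unit decides in round 2 with probability
$$f(\pm\sigma)+O(m\sigma^2)=f(0)\pm\sigma f'(0)+O(m^2\sigma^2).$$
The reporter of any other unit does not decide in round 2.

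*Round 3, juror.* A juror of an active unit sees that its second messenger chose $H^+$ in round 2, and sees no other decision. It does not know whether its unit is testing, which is the case for a fraction $q+O(1/N)$ of the possible first deciders. Given $H$ and the first decider, the messengers and the reporter respond independently. Hence
$$S=\theta+\sigma(\kappa_1+\kappa_2)+\log\frac{1-qf(0)-q\sigma f'(0)}{1-qf(0)+q\sigma f'(0)}+O(m^2\sigma^2)=\theta-\sigma U+O(m^2\sigma^2).$$
Finally, $m^2\sigma=O(\ell^{-1/10})$. ∎

Few jurors decide in round 3, yet together they reveal the true state.

**Proposition 5.5.** *There is a guess $\hat H$, depending only on the time and on the jurors' decisions in round 3, with the following properties. Condition on $H$, on a good time $T=t$, and on the identity and choice of a unique first decider in the crowd. Then with probability at least $1-N^{-2}$ some juror decides in round 3 and $\hat H=H$. The expected number of jurors who decide in round 3 is $O(\ell^2/\log\ell)$.*

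*Proof.* By symmetry, the jurors of an active unit all have the same social evidence. Write its absolute value as $\theta-\sigma U'$, where $U'=U+O(\ell^{-1/10})$ depends only on $t$ and the unit. The jurors follow the first decision independently, with probability $p_+$ if it is right and $p_-$ if it is wrong, where
$$p_\pm=\Phi(-U'\pm\sigma/2)+O(N^{-1/25}).$$
By (5.1), $p_\pm\sim p$ and $p_+-p_-\sim\sigma\varphi(U)$. Since $\varphi(U)\ge Up$, we have $p_+-p_-\ge\sigma Up/2$.

Assign a vote to each unit. Let $Y$ be the number of its jurors who decide in round 3. If $Y=0$, or these jurors disagree, the unit abstains. Otherwise it votes for their choice if $Y>K(p_++p_-)/2$, and for the other hypothesis if not. Let $\hat H$ be the hypothesis with more votes. In a tie, or at a time that is not good, define $\hat H$ arbitrarily.

In an active unit, Chebyshev's inequality shows that $Y$ falls on the wrong side of $K(p_++p_-)/2$ with probability at most
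$$\frac{2Kp}{(K\sigma Up/4)^2}=\frac{32}{K\sigma^2U^2p}\le\frac1{10}.$$
Also $P(Y=0)\le e^{-Kp/2}=o(1)$. So an active unit votes correctly with probability at least $4/5$.

Score a correct vote as $1$ and an incorrect vote as $-1$. The units that are not testing have independent scores, each with mean at least $\frac19\cdot\frac35=\frac1{15}$. Only $o(G)$ units are testing. For the total score to be nonpositive, the other units must therefore fall at least $G/20$ below their mean. By Hoeffding's inequality this has probability at most $e^{-G/800}\le N^{-2}$.

By (5.1), the expected number of jurors who decide in round 3 is at most $(qG+1)K+2pGK=O(\ell^2/U^2)$. ∎

### 5.4. Passing on the verdict

The verdict reaches the crowd through a tree. The next proposition shows that errors do not multiply along the way.

**Proposition 5.6.** *Let $v_0,\dots,v_k$ be agents such that $v_j$ observes only $v_{j-1}$ for each $j\ge1$. If $v_0$ fails to choose correctly at time $T$ with probability $\varepsilon$, then $v_k$ fails to do so with probability at most $(2+e^\theta)\varepsilon+2k/N$.*

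*Proof.* For $j\ge1$ the social evidence of $v_j$ can change only in the round after $v_{j-1}$ decides. So $v_j$ decides either in that round or in round 0 of some time.

Let $E_j$ be the event that $v_j$ decides in a round numbered at least $j$. Then $P(E_0)=1$, and on $E_j$ the agents $v_0,\dots,v_j$ decide in consecutive rounds of a single time. Let $F_j$ be the event that $E_{j-1}$ holds and $v_j$ is undecided when it sees the decision of $v_{j-1}$. Agent $v_j$ can recognize $F_j$, and $E_j$ is the part of $F_j$ on which it decides at once.

Put $x_j=P(E_j,\ v_j\text{ is wrong})$. Proposition 3.2, with the choice of $v_{j-1}$ as the guess, gives
$$x_j+\frac{P(F_j\setminus E_j)}{1+e^\theta}\le x_{j-1}.$$
Summing over $j$ and using $x_0\le\varepsilon$,
$$x_k+\sum_{j=1}^kP(F_j\setminus E_j)\le(1+e^\theta)\varepsilon .$$

Suppose $v_0$ decides at time $T$ and $v_k$ fails. Then either one of the events just counted occurs, or $E_{j-1}\setminus F_j$ occurs for some $j$. In the second case $v_j$ made an unprompted decision by time $T$, so it was a first decider. By Proposition 2.2(b), this has probability at most $2/N$ for each $j$. ∎

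*Proof of Theorem 5.1.* Let $\mathcal C$ be the event that $T$ is good and the first decider is unique and in the crowd. Let $\mathcal J$ be the same event with a juror as first decider, and let $\mathcal R$ be the complement of $\mathcal C\cup\mathcal J$. By (5.2) and (5.3),
$$P(\mathcal J)\le\ell^3/N,\qquad P(\mathcal R)=O(\ell^{3/2}/N).$$

*Jurors.* Apply Proposition 3.2 to a juror, with the guess $\hat H$. Select round 4 if the juror is undecided and the first decisions by jurors were just made in round 3. By Proposition 5.5, a round is selected and the guess is wrong with probability at most $N^{-2}+P(\mathcal C^c)$. Hence each juror has
$$\varepsilon_i\le P(\mathcal C,\ i\text{ decides in round 3 of time }T)+O(\ell^3/N).$$
By Proposition 5.5 again, the jurors make $O(\ell^2/\log\ell)$ mistakes in expectation.

*The panel on $\mathcal C$.* Apply Proposition 3.2 to a panel member, with the guess $\hat H$. Select the round of its first non-blank view if that is a round 4 and the member is undecided. This never happens on $\mathcal J$, where the first non-blank view arrives in round 1. On $\mathcal C$ it happens at time $T$ with $\hat H=H$, except with probability $N^{-2}$.

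So the probability that $\mathcal C$ holds and the member does not choose correctly in round 4 of time $T$ is $O(N^{-2}+P(\mathcal R))$. By Markov's inequality, on $\mathcal C$ more than half of the panel chooses correctly in that round, except with probability $O(\ell^{3/2}/N)$.

*The panel on $\mathcal J$.* By Proposition 5.4(a), the panel members follow the first decision independently in round 1. Each does so with probability at least $1/2+\sigma_T/6$ if that decision is right, and with probability between $1/3$ and $1/2-\sigma_T/6$ if it is wrong. Since $L\sigma_T^2\ge c\sqrt\ell$, Hoeffding's inequality gives the following, except with conditional probability $e^{-c\sqrt\ell}$. The number of followers is positive, and it exceeds $L/2$ exactly when the first decision is right.

*The herald.* At the herald's first non-blank view, make the following guess. If more than half of the panel has chosen one hypothesis, guess that hypothesis. Otherwise guess the opposite of the choice of the lowest-numbered panel member who has decided.

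By the two cases above, this view reaches the undecided herald at time $T$ and the guess is right, except with probability
$$O(\ell^{3/2}/N)+e^{-c\sqrt\ell}\,\ell^3/N=O(\ell^{3/2}/N).$$
By Proposition 3.2, the herald chooses correctly at time $T$ except with probability $O(\ell^{3/2}/N)$.

*The crowd.* By Proposition 5.6 with $k\le2\ell$, the same bound holds for each member of the crowd. So the crowd makes $O(\ell^{3/2})$ mistakes in expectation, and the network is fast by Proposition 2.2(d). The remaining agents number $O(\ell^{3/2})$, and we count them all as wrong. Altogether $W=O(\ell^2/\log\ell)$. ∎

## 6. Discussion

The constant error rate of a large clique is a property of the network. With the same agents, thresholds and weak measurements, it can be reduced to order $\log^2N/(N\log\log N)$, and almost every agent still decides at the earliest possible time. Little room remains. In any network each agent is a first decider with probability at least $1/N$, so (3.1) gives $\varepsilon_i\ge1/(N(1+e^\theta))$. The members of our crowd come within a factor of order $(\log N)^{3/2}$ of this limit.

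Earlier analyses of this model treated small networks and cliques [1, 2, 3]. We use an observation from [2]: the first decision comes at a time of order $1/\log N$, so each follower shifts an observer's belief by an amount of order $1/\sqrt{\log N}$. That paper also lets a small group of agents make mistakes for the benefit of the rest, by giving them low thresholds. Other models couple drift-diffusion processes linearly [8] or through jumps of prescribed size [9]. Their beliefs are not Bayesian posteriors, so our lower bounds do not apply to them.

Related questions have been studied for agents who receive one signal each and act in a prescribed order. Sgroi [10] showed the value of a group of "guinea pigs" who reveal their signals to everyone else, and our jurors play this role. Wan, Xia, Li and Moscibroda [11] proved that the best topology in their model makes $\Theta(\log N)$ mistakes. Our first lower bound rests on the same need for $\log N$ units of information. When agents choose their own decision times, however, the guinea pigs must be prompted by someone else's decision while they still know very little. This produces the second logarithm and the dependence on $\Delta$. In the sequential model, Sugano [12] recently used inference about unobserved actions to keep agents responsive to their signals. Our reporters also act through inference about hidden agents, here in order to make decisions rare and informative.

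Our construction is asymptotic, and its constants are large. It uses directed edges and synchronous rounds, and a polylogarithmic number of its agents observe much of the population. It shows what the model permits, and is not meant as a description of real groups.

We have not determined the optimum over all networks. Proposition 4.3 shows that a network making $o(\log^2N/\log\log N)$ mistakes must do one of two things. It must contain agents with more than polylogarithmically many observers, or it must wait for order $\log N$ unprompted decisions, on average, before half of its agents decide. We do not know whether either approach can succeed. Asymmetric thresholds also remain open. There a blank view is itself evidence [1], and Proposition 3.1(b) fails.

## Appendix A. Proof of Proposition 2.2

Fix $N$ and let $\gamma\to\infty$. The steps of $X$ have mean $\pm\delta\tanh(\delta/2)$ and variance $\delta^2(1+O(\delta^2))$. Indexed by $s=t\delta^2$, the walk therefore converges weakly to a Brownian motion $\mathcal X_s$ with drift $\pm1/2$ and unit variance. For fixed $x,a>0$, the reflection principle gives
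$$P\Big(\max_{s\le a/\ell}|\mathcal X_s|\ge x\Big)=N^{-x^2/(2a)+o(1)}\qquad(N\to\infty).$$
For $a=10\theta^2$ and $x=\theta,3\theta,7\theta$, the exponents are $1/20$, $9/20$ and $49/20$. Taking first $N$ and then $\gamma$ large proves (a).

For $a=\theta^2/50$ and $x=\theta$ the exponent is $25$, so $P(T<t_-)\le N^{-23}$. By (a), $P(T>t_+)\le(1-N^{-1/2})^N$. The limiting hitting times are independent given $H$ and have continuous laws, so the probability of a tie tends to zero as $\gamma\to\infty$. This proves (b).

By the Berry–Esseen theorem, $P_\pm(X_t\ge-u\sigma_t)-\Phi(u\pm\sigma_t/2)\to0$ as $\gamma\to\infty$, uniformly in $u$ and $t\in[t_-,t_+]$. By (a), conditioning on $M_t<\theta$ changes probabilities by $O(N^{-1/25})$. This proves (c).

Since the limiting hitting time has a continuous law, the increments of $\Lambda$ are at most $1$ for large $\gamma$. So there is a time $t$ with $\sqrt\ell-1\le\Lambda(t)\le\sqrt\ell$. Then $P(T>t)=(1-\Lambda(t)/N)^N\le e^{1-\sqrt\ell}$, which proves (d). ∎
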